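# Instance-optimal confidence intervals for stochastic complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** When a stochastic variational inequality (SVI) in dimension $n$ violates or nearly violates strict complementarity, the bias of one component of its sample average approximation (SAA) solution can exceed the standard deviation by a factor of order $\sqrt n$. This paper determines, problem by problem, how much of this error is unavoidable. The main results concern affine complementarity problems with a known, coherently oriented normal map and additive Gaussian noise of known nonsingular covariance. Constants depend on a conditioning bound and the confidence level, but not on $n$ or the sample size $N$. We describe the least expected length of a confidence interval that is valid throughout a neighborhood of a given problem. It is governed by the change in the solution when complementarity is relaxed near its corner. The description holds up to a factor of order $(\log n)^{7/2}$, an additive term of order $N^{-1/2}$, and an enlargement of the neighborhood of order $\sqrt{\log n/N}$. To this accuracy, one uniformly valid interval is optimal at every problem, and the SAA solution is locally minimax. The worst-case length is given, up to logarithms and the same additive term, by the largest $\ell_1$ norm of a vector of reduced costs. This formula extends asymptotically to smooth, strongly regular nonlinear complementarity problems with non-Gaussian noise of nonsingular covariance.

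**Mathematics Subject Classification** 90C33 · 90C15 · 62F25 · 62C20

## 1 Introduction

Variational inequalities describe the optimality conditions of constrained optimization problems and the equilibria of many games. Let $S\subset\mathbb R^n$ be closed and convex, with normal cone $\mathbf N_S(x)$ at $x$. Given a random vector $\xi$ and a function $F$, put $f_0(x)=E[F(x,\xi)]$. The associated SVI asks for a point $x_0\in S$ with

$$0\in f_0(x_0)+\mathbf N_S(x_0).\tag{1}$$

The SAA solution $x_N$ solves the same problem with $f_0$ replaced by the average $f_N$ of $N$ independent copies of $F(\cdot,\xi)$.

This paper concerns confidence intervals for one component of $x_0$ when (1) is a complementarity problem. We call an interval *honest* on a set of problems if it has the nominal coverage at each of them. We ask how short an honest interval can be near a given problem, and whether anything is gained by centering it at an estimator other than $x_N$.

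### 1.1 Motivation and related work

Without strict complementarity, the limiting distribution of $x_N$ is piecewise normal. Confidence regions and intervals for this situation were developed in [14,16–18]. Lamm and Lu [13] use a preliminary confidence region to select a family of cones, and then calibrate the interval over that family. These coverage guarantees hold for a fixed problem as $N\to\infty$. Nearly degenerate constraints can still cause undercoverage. In the example of [13], two components are covered less than 90% of the time at the nominal level of 95%.

Uniformly valid procedures for related constrained estimators appear in [8,10], without a characterization of the attainable length. Asymptotic optimality of SAA is known under strict complementarity [5,7]. Without that condition, regular estimators generally do not exist [9], but this does not say how large the error must be. The instance-dependent results in [11,24] concern the whole solution vector or the regret of a decision.

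The difficulty for one component is bias accumulated over many constraints. For smooth functions of a high-dimensional normal mean, bias reduction can improve on the plug-in estimator by a power of the dimension [12]. One might hope for a similar gain here. The closest lower bounds are those of Lepski, Nemirovski and Spokoiny [15] and Cai and Low [3] for the $L_1$ and $\ell_1$ norms. They match moments of two prior distributions and rely on the functional being a sum of univariate terms. In a complementarity problem, perturbing one constraint moves the kinks of all the others, so those arguments do not apply directly.

### 1.2 Contributions

Theorems 1–3 treat affine problems with additive Gaussian noise and known matrices, under the conditioning bound in Assumption 1.

Theorem 2 is the main result. Up to a factor of order $(\log n)^{7/2}$, a term of order $N^{-1/2}$ and an enlargement of the neighborhood, it identifies the shortest honest length near every problem with a deterministic sensitivity measure. It also gives one interval that attains this length at all problems. Corollary 1 shows that SAA is locally minimax to the same accuracy. The problem may have any number of degenerate or nearly degenerate constraints, and need not be symmetric or monotone. Theorem 3 expresses the worst-case length through reduced costs. Theorem 4 transfers that formula to the asymptotic setting of [13], with $S=\mathbb R^n_+$.

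Two observations drive the proofs. First, the mean of the SAA solution nearly solves the true problem with complementarity relaxed at its corner. Second, every sufficiently small relaxation of this kind can be concealed from the data. To conceal it, we match moments on one side of each kink and choose the locations of the priors by solving an auxiliary variational inequality.

Several tools are borrowed. Describing statistical accuracy by a deterministic modulus follows Donoho [6]. Local relaxation of complementarity is used for algorithmic purposes in [21]. The two-step calibration follows [1,13], and moment matching by quadrature is surveyed in [23].

The results concern statistical limits. We do not give a polynomial-time method for evaluating the modulus, and we do not claim that the powers of $\log n$ are sharp. Singular covariance matrices are not covered.

Section 2 sets up the model. Section 3 contains the results and their proofs. Section 4 gives two examples, one of which shows that some restriction on $S$ is necessary.

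## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $u^\pm$ for positive and negative parts, and $e_i$ for the $i$th unit vector. The length of an interval $\mathcal I$ is $|\mathcal I|$.

Let $S=S_1\times\dots\times S_n$, where each $S_i$ is $\mathbb R_+$, $\mathbb R$ or $\{0\}$, and put $J=\{i\mid S_i=\mathbb R_+\}$. Until Sect. 3.5 we take

$$F(x,\xi)=Lx-\xi,\qquad \xi\sim\mathcal N(q,\Sigma),$$

with $L$ and $\Sigma$ known and $q\in\mathbb R^n$ unknown. The sample mean $\bar\xi$ is sufficient. This model is the local limit of the general problem, as Sect. 3.5 shows.

Put $w=Lx-q$, $p=(x,w)$, $p_i=(x_i,w_i)$ and $A=[L,\,-I_n]$. Then (1) becomes

$$Ap=q,\qquad p_i\in\Gamma_i\quad(i=1,\dots,n).$$

Here $\Gamma_i=\{x_i\ge0,\ w_i\ge0,\ x_iw_i=0\}$ for $i\in J$. We have $\Gamma_i=\{w_i=0\}$ if $S_i=\mathbb R$, and $\Gamma_i=\{x_i=0\}$ if $S_i=\{0\}$. Let $\Gamma=\prod_i\Gamma_i$. The vector $z=x-w$ solves the normal map equation $L\Pi_S(z)+z-\Pi_S(z)=q$, where $\Pi_S$ is the Euclidean projector.

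Let $\mathcal D$ be the set of diagonal matrices with $D_{ii}\in[0,1]$ for $i\in J$, $D_{ii}=1$ if $S_i=\mathbb R$, and $D_{ii}=0$ if $S_i=\{0\}$. Let $\mathcal D_0$ consist of those with entries in $\{0,1\}$, and put $M_D=LD+I_n-D$. The matrices $M_D$, $D\in\mathcal D_0$, represent the normal map on its $n$-cells.

**Assumption 1** The matrices $M_D$, $D\in\mathcal D_0$, have determinants of the same nonzero sign. For some $\kappa\ge1$,

$$\|L\|\le\kappa,\qquad \max_{D\in\mathcal D_0}\|M_D^{-1}\|\le\kappa,\qquad \kappa^{-2}I_n\preceq\Sigma\preceq\kappa^2I_n .$$

The sign condition is coherent orientation, which is equivalent to the normal map being a homeomorphism [20]. If $x^TLx\ge\mu\|x\|^2$ for all $x$ and some $\mu>0$, it holds with $\|M_D^{-1}\|\le1+(1+\|L\|)/\mu$.

Denote the solution by $p(q)$ and the normal map solution by $z(q)$. The SAA solution is $p(\bar\xi)$. Our target is

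$$\theta(q)=a^Tp(q),\qquad\|a\|\le2,$$

which includes each component $x_j$, $w_j$ and $z_j$.

Fix $\alpha\in(0,1/2)$. An interval $\mathcal I$, possibly randomized, is honest on $\mathcal U\subset\mathbb R^n$ if $\Pr_q(\theta(q)\in\mathcal I)\ge1-\alpha$ for all $q\in\mathcal U$. Define

$$\mathcal L_N(\mathcal U)=\inf_{\mathcal I\text{ honest on }\mathcal U}\ \sup_{q\in\mathcal U}E_q|\mathcal I|,\qquad \mathcal U_r(q)=\{q+Ah\mid\|h\|_\infty\le r\}.$$

The neighborhood $\mathcal U_r(q)$ consists of the problems obtained by translating the graph of $f_0$ by at most $r$ in each of its $2n$ coordinates.

Throughout, $c$ and $C$ are positive constants depending only on $\kappa$ and $\alpha$, and

$$\lambda=\log\frac{3n}{\alpha},\qquad t=6\kappa^2\sqrt{\frac\lambda N},\qquad \rho=\frac{2\kappa^4+2\kappa^2\sqrt{2\log(4/\alpha)}}{\sqrt N}.$$

Since $\Gamma$ is a cone, multiplication by $\sqrt N$ reduces every statement to $N=1$. **All proofs in Sects. 3.1–3.4 take $N=1$.**

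We will use the basis associated with $D\in\mathcal D_0$. The basic variable $y_i$ is $x_i$ if $D_{ii}=1$ and $w_i$ otherwise. The other variable, $s_i$, is nonbasic. Then $Ap=By+B's$, where $B$ equals $M_D$ up to the signs of its columns. Consequently

$$Ap=q\iff y=B^{-1}q+Gs,\qquad G=-B^{-1}B'.\tag{2}$$

We have $\|B\|,\|B'\|\le\|A\|\le2\kappa$ and $\|G\|\le2\kappa^2$. Each column of $B'$ has norm at most $\kappa$.

For $\tau\in\mathbb R_+^J$, obtain $\Gamma^\tau$ from $\Gamma$ by replacing each $\Gamma_i$, $i\in J$, with the curve

$$x_i+w_i=\max\{|x_i-w_i|,\tau_i\}.$$

This cuts off the corner of $\Gamma_i$ by a segment. Finally, put

$$\mathcal M=\{(D\zeta,(D-I_n)\zeta)\mid D\in\mathcal D,\ \zeta\in\mathbb R^n\}.$$

A vector $d=(d^x,d^w)$ lies in $\mathcal M$ exactly when $d_i^xd_i^w\le0$ for $i\in J$ and $d_i\in\Gamma_i$ for $i\notin J$. The difference of two points of the same $\Gamma^\tau$ lies in $\mathcal M$.

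The next lemma collects standard facts about coherently oriented maps; compare [4].

**Lemma 1** *Suppose that Assumption 1 holds.*

*(a) Each $M_D$, $D\in\mathcal D$, is invertible. For fixed $g\in\mathbb R^n$ and $\zeta=M_D^{-1}g$, any fixed linear function of $(D\zeta,(D-I_n)\zeta)$ attains its extreme values over $\mathcal D$ on $\mathcal D_0$.*

*(b) If $d\in\mathcal M$, then $\|d\|\le\|d^x-d^w\|\le\kappa\|Ad\|$. Any $d$ with $Ad=0$ satisfies $\|d\|\le3\kappa^2\operatorname{dist}(d,\mathcal M)$.*

*(c) There is a unique $p^\tau(q)\in\Gamma^\tau$ with $Ap^\tau(q)=q$. The maps $p^\tau(\cdot)$, $p(\cdot)$ and $z(\cdot)$ are $\kappa$-Lipschitz, and $\|p^\tau(q)-p^{\tau'}(q)\|\le3\kappa^2\|\tau-\tau'\|$.*

*Proof* The determinant of $M_D$ is affine in each $D_{ii}$, so it does not vanish on $\mathcal D$. The linear function in (a) has the form $r_D\zeta$ for a row vector $r_D$, and

$$r_D\zeta=-\det\begin{bmatrix}M_D&g\\ r_D&0\end{bmatrix}\Big/\det M_D.$$

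The entry $D_{ii}$ enters only column $i$ of each determinant, and does so affinely. The ratio is therefore monotone in each $D_{ii}$, which proves (a). In particular, $\|M_D^{-1}\|\le\kappa$ on all of $\mathcal D$.

For $d\in\mathcal M$ we have $\zeta=d^x-d^w$, $Ad=M_D\zeta$ and $\|d\|\le\|\zeta\|$. If instead $Ad=0$, then for every $d'\in\mathcal M$,

$$\|d\|\le\|d-d'\|+\kappa\|A(d'-d)\|\le3\kappa^2\|d-d'\|.$$

This proves (b).

Parametrize $\Gamma^\tau$ by $z=x-w$. By (b), the continuous map $z\mapsto Ap$ has a $\kappa$-Lipschitz inverse on its image. The image is closed, and it is open by invariance of domain, so it is $\mathbb R^n$. Points of $\Gamma^\tau$ and $\Gamma^{\tau'}$ with the same $z$ are at distance at most $\|\tau-\tau'\|$. The last claim now follows from (b). □

We also use Gaussian concentration [2]. If $X$ is a $K$-Lipschitz function of a standard normal vector, then $\operatorname{Var}X\le K^2$ and $\Pr(\pm(X-EX)\ge u)\le e^{-u^2/(2K^2)}$ for $u\ge 0$. It follows that

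$$E|X|\le\tfrac52K\sqrt\lambda\qquad\text{or}\qquad\min\{EX^+,EX^-\}\le\frac K{3n}.\tag{3}$$

Indeed, the first alternative holds if $|EX|\le K\sqrt{2\lambda}$. Otherwise, integrating the tail bound from $K\sqrt{2\lambda}$ gives the second.

## 3 New results on individual confidence intervals

For $\varepsilon>0$, let $\Gamma(\varepsilon)$ be the union of the sets $\Gamma^\tau$ with $\tau\in[0,\varepsilon]^J$. A point of $\Gamma(\varepsilon)$ may violate complementarity at $i\in J$ only if $x_i,w_i\ge0$ and $x_i+w_i\le\varepsilon$. Define the *corner modulus*

$$\omega_\varepsilon(q)=\max\{|a^Tp-\theta(q)|\mid p\in\Gamma(\varepsilon),\ Ap=q\}.$$

By Lemma 1(c), the maximum exists, is continuous in $q$, and is at most $6\kappa^2\sqrt n\,\varepsilon$.

Section 3.1 bounds the SAA error by this modulus, and Sect. 3.2 proves a converse. Section 3.3 combines them. Sections 3.4 and 3.5 derive the formula in terms of reduced costs.

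### 3.1 The bias of SAA solutions

**Proposition 1** *Suppose that Assumption 1 holds. For every $q$, the SAA error $\Delta=|\theta(\bar\xi)-\theta(q)|$ satisfies*

$$E_q\Delta\le\omega_t(q)+\rho,\qquad \Pr\nolimits_q\big(\Delta\ge\omega_t(q)+\rho\big)\le\alpha/2 .$$

*Proof* Put $\bar p=(\bar x,\bar w)=E_q\,p(\bar\xi)$. Then $A\bar p=q$, and $\bar p_i\in\Gamma_i$ for $i\notin J$.

For $i\in J$, the variable $X=z_i(\bar\xi)$ is a $\kappa^2$-Lipschitz function of a standard normal vector, and $\bar p_i=(EX^+,EX^-)$. By (3), either $\bar x_i+\bar w_i\le t$, or $\bar p_i$ is within $\kappa^2/(3n)$ of $\Gamma_i$. Thus $\bar p$ is within $\kappa^2/3$ of $\Gamma^\tau$ for some $\tau\in[0,t]^J$.

Lemma 1(b), applied to $\bar p-p^\tau(q)$, gives $\|\bar p-p^\tau(q)\|\le\kappa^4$. Hence

$$|E_q\theta(\bar\xi)-\theta(q)|\le\omega_t(q)+2\kappa^4.$$

Finally, $\theta(\bar\xi)$ is a $2\kappa^2$-Lipschitz function of a standard normal vector, and concentration gives both claims. □

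### 3.2 Construction of indistinguishable problems

We begin with two distributions that have many equal moments. One has an atom at zero, and the other is supported strictly to the right of zero.

**Lemma 2** *Let $U$ be uniform on $[-1,1]$, and let $\nu_1$ be the law of $(U^+)^2$. For each integer $k\ge1$ there is a probability measure $\nu_0$ on $[(192k^3)^{-1},1]$ with the same mean as $\nu_1$, such that $\nu_0*\mathcal N(0,1)$ and $\nu_1*\mathcal N(0,1)$ are within $2^{-k}$ in total variation.*

*Proof* Let $\nu_0$ be the $k$-point Gauss quadrature of $\nu_1$. It is a probability measure on $(0,1)$ with the same moments up to order $2k-1$.

Let $u_*$ be its smallest node. Choose a polynomial $P$ of degree $k-1$ that vanishes at the other nodes and has $\max_{[0,1]}|P|=1$. Markov's inequality for polynomials gives $|P'|\le2k^2$ on $[0,1]$. Hence $|P|\ge1/2$ on a subinterval of length $1/(4k^2)$. On $(0,1]$ the measure $\nu_1$ has density $1/(4\sqrt u)$, so

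$$u_*=\frac{\int uP^2\,d\nu_1}{\int P^2\,d\nu_1}\ge\frac1{16}\int_0^{1/(4k^2)}\sqrt u\,du=\frac1{192k^3}.$$

Let $\phi$ be the standard normal density and $H_j$ the monic Hermite polynomials. Then $\phi(v-u)/\phi(v)=\sum_ju^jH_j(v)/j!$. The moments of $\nu_0$ and $\nu_1$ lie in $[0,1]$ and agree below order $2k$. The difference of the convolved densities, divided by $\phi$, therefore has squared $L^2(\phi)$ norm at most $\sum_{j\ge2k}1/j!\le4^{1-k}$. The Cauchy–Schwarz inequality completes the proof. □

For the rest of the paper, put

$$\delta=\frac{1-2\alpha}6,\qquad k=\left\lceil\log_2\frac n\delta\right\rceil,\qquad b=\frac1{1152\,\kappa^4k^3\sqrt N}.$$

Thus $b\ge c\lambda^{-3}N^{-1/2}$. The next proposition is the central step. It reproduces the effect of an arbitrary relaxation of size $b$ by two priors that the data cannot distinguish.

**Proposition 2** *Suppose that Assumption 1 holds and $N=1$. Let $p^1\in\Gamma(b)$ satisfy $Ap^1=q$. There are probability measures $\pi_0,\pi_1$ on $\mathcal U_t(q)$ with the following properties.*

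*(i) $\left\|\int p\,d\pi_1-\int p\,d\pi_0-(p^1-p(q))\right\|\le3\kappa^2$.*

*(ii) The variance of $\theta$ is at most $16$ under each measure.*

*(iii) The laws $\pi_0*\mathcal N(0,\Sigma)$ and $\pi_1*\mathcal N(0,\Sigma)$ are within $\delta$ in total variation.*

*(iv) For $q'$ in the support of $\pi_0$, the points $z(q')$ and $z(q)$ lie in a common $n$-cell, and $\|z(q')-z(q)\|_\infty\le t$.*

*Proof* Choose a basis in which $p(q)=(y^0,0)$, and write all points in the coordinates $(y,s)$ of that basis. Then $q=By^0$, and $y_i^0\ge0$ for $i\in J$. Write $p^1=(y^1,s^1)$, and put

$$T=\{i\in J\mid y_i^1s_i^1>0\}.$$

For $i\in T$ we have $y_i^1+s_i^1\le b$. Let $(y(u),s(u))$ denote $p(Bu)$. It equals $(u,0)$ whenever $u_i\ge0$ for all $i\in J$.

*A family of priors.* Put

$$\sigma=\frac1{2\kappa^2},\qquad\beta=\frac{\sigma}{192k^3}=3\kappa^2b,\qquad R=5\sqrt\lambda.$$

For $j=0,1$, let $\zeta^j$ have independent components, with $\zeta^j_i/\sigma\sim\nu_j$ for $i\in T$ and $\zeta_i^j=0$ otherwise. The two vectors have a common mean $\bar\zeta\ge0$. Define the box

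$$Q=\{\ell\in\mathbb R^n\mid-\beta\le\ell_i\le R\ (i\in T),\quad 0\le\ell_i\le R\ (i\in J\setminus T),\quad\ell_i=0\ (i\notin J)\}.$$

For $\ell\in Q$, let $\pi_j$ be the law of $Bu^j$, where $u^j=y^0+\ell+\zeta^j$. We first check that (ii)–(iv) hold for every such $\ell$.

Since $\|\ell+\zeta^j\|_\infty\le R+\sigma\le t$, both priors are supported on $\mathcal U_t(q)$. By Lemma 2, $\zeta_i^0\ge\beta$ for $i\in T$. Hence $u_i^0\ge0$ for all $i\in J$, and $p(Bu^0)=(u^0,0)$. This gives (iv). It also bounds the variance of $\theta$ under $\pi_0$ by $\|a\|^2\sigma^2\le1$.

Writing each uniform variable through the normal distribution function makes $\zeta^1$ a $2\sigma$-Lipschitz function of a standard normal vector. Therefore $p(Bu^1)$ and $z(Bu^1)$ are $2$-Lipschitz functions of that vector. This gives (ii).

The matrix $B^{-1}\Sigma B^{-T}$ dominates $\sigma^2I_n$. Under $\pi_j$, the vector $B^{-1}\bar\xi$ is thus $u^j+\sigma Z$, with $Z$ standard normal, plus independent noise whose law does not depend on $j$. Lemma 2 bounds the total variation by $n2^{-k}\le\delta$. This is (iii).

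*Choice of the shift.* Put $\bar y(\ell)=Ey(u^1)$ and $\bar s(\ell)=Es(u^1)$. These depend continuously on $\ell$. By Brouwer's theorem, the map

$$\ell\mapsto\Pi_Q\big(\ell+\bar s(\ell)-s^1-n^{-1}\mathbf 1\big)$$

has a fixed point, which we use from now on. The vector in (i) is $d=(d^y,d^s)$, where

$$d^y=\bar y-y^1-\ell-\bar\zeta,\qquad d^s=\bar s-s^1.$$

By (2), $d^y=Gd^s$, that is, $Ad=0$. Also $d_i^s=0$ for $i\notin J$. We claim that for every $i\in J$,

$$d_i^s>1/n\ \Longrightarrow\ d_i^y\le0,\qquad\qquad d_i^s<0\ \Longrightarrow\ d_i^y\ge0.\tag{4}$$

Given (4), replacing by zero those $d_i^s$ that lie in $[0,1/n]$ produces an element of $\mathcal M$. Lemma 1(b) then gives $\|d\|\le3\kappa^2/\sqrt n$, which proves (i).

*The first implication.* Suppose that $d_i^s>1/n$. The fixed point equation forces $\ell_i=R$, and we have $\bar s_i>1/n$. Apply (3) with $K=2$ to $X=y_i(u^1)-s_i(u^1)$, for which $EX^+=\bar y_i$ and $EX^-=\bar s_i$. Either alternative gives $\bar y_i\le R$. Since $y_i^1$ and $\bar\zeta_i$ are nonnegative, $d_i^y\le0$.

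*The second implication.* Suppose that $d_i^s<0$. Then $\ell_i$ is at its lower bound, and $s_i^1>\bar s_i\ge0$. If $i\notin T$, then $y_i^1=\ell_i=\bar\zeta_i=0$, so $d_i^y=\bar y_i\ge0$.

If $i\in T$, then $\ell_i=-\beta$ and $\bar s_i\le b$. Put $u'=u^1-\zeta_i^1e_i$ and $(y',s')=p(Bu')$. The variable $\zeta_i^1$ is independent of $u'$ and vanishes with probability $1/2$. Therefore

$$Es_i'\le2\bar s_i\le2b.$$

The point $\tilde p=(y'+\zeta_i^1e_i,\ s'-s_i'e_i)$ belongs to $\Gamma$ and satisfies $A\tilde p=Bu^1-s_i'B'e_i$. By Lemma 1(c), $\|p(Bu^1)-\tilde p\|\le\kappa^2s_i'$. In particular,

$$y_i(u^1)\ge\zeta_i^1-\kappa^2s_i'.$$

Taking expectations gives $\bar y_i\ge\bar\zeta_i-2\kappa^2b$. Hence $d_i^y\ge-2\kappa^2b-b+\beta\ge0$, and (4) is proved. □

**Theorem 1** *Suppose that Assumption 1 holds, and let $\mathcal I$ be honest on $\mathcal U_t(q)$. There is $q'\in\mathcal U_t(q)$ such that $z(q')$ and $z(q)$ lie in a common $n$-cell, $\|z(q')-z(q)\|_\infty\le t$, and*

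$$E_{q'}|\mathcal I|\ge3\delta\,\omega_b(q)-CN^{-1/2}.$$

*Proof* Apply Proposition 2 to a point $p^1$ that attains $\omega_b(q)$. Let $W_j$ be the interval with center $\int\theta\,d\pi_j$ and half-width $4/\sqrt\delta$. By (i), the distance between $W_0$ and $W_1$ is at least $\omega_b(q)-C$.

Draw the parameter from $\pi_j$. By honesty, (ii) and Chebyshev's inequality, $\mathcal I$ meets $W_j$ with probability at least $1-\alpha-\delta$. By (iii), under $\pi_0$ it meets both intervals with probability at least $1-2\alpha-3\delta=3\delta$. Thus

$$\int E_{q'}|\mathcal I|\,d\pi_0(q')\ge3\delta\,(\omega_b(q)-C),$$

and (iv) completes the proof. □

The point $q'$ has the same basis as $q$. The lower bound is therefore incurred in the cell of the given problem, although it is caused by problems in other cells.

### 3.3 The shortest interval near a given problem

Proposition 1 involves relaxations of size $t$, whereas Theorem 1 involves the smaller size $b$. The next lemma connects the two scales.

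**Lemma 3** *Suppose that Assumption 1 holds. For every $\varepsilon>0$ and every integer $m\ge1$,*

$$\omega_\varepsilon(q)\le m\max_{q'\in\mathcal U_\varepsilon(q)}\omega_{\varepsilon/m}(q').$$

*Proof* Fix $\tau\in[0,\varepsilon]^J$. For $l=0,\dots,m$, put $\tau^l=l\tau/m$ and $p^l=p^{\tau^l}(q)$. It suffices to bound $|a^Td|$ for each increment $d=p^l-p^{l-1}$. We first show that for every $i\in J$,

$$d_i^xd_i^w\le0,\qquad\text{or}\qquad d_i^x>0,\quad d_i^w>0,\quad d_i^x+d_i^w\le\varepsilon/m.\tag{5}$$

Write $v_l=x_i^l+w_i^l=\max\{|z_i^l|,\tau_i^l\}$. If $d_i^xd_i^w>0$, then $|v_l-v_{l-1}|>|z_i^l-z_i^{l-1}|$. Since $\tau_i^l\ge\tau_i^{l-1}$, we always have $v_l-v_{l-1}\ge-|z_i^l-z_i^{l-1}|$. Hence

$$v_l-v_{l-1}>|z_i^l-z_i^{l-1}|.$$

This forces $d_i^x,d_i^w>0$ and $v_l=\tau_i^l$. It follows that $v_l-v_{l-1}\le\tau_i^l-\tau_i^{l-1}\le\varepsilon/m$, which proves (5).

Define $h\in\mathbb R^{2n}$ as follows. If both $p_i^{l-1}$ and $p_i^l$ lie in $\Gamma_i$, put $h_i=0$. Otherwise let $h_i$ be their componentwise minimum. In the latter case one of the two points lies in the corner triangle, so $\|h\|_\infty\le\varepsilon$. Also, in that case,

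$$p_i^{l-1}-h_i=\big((d_i^x)^-,(d_i^w)^-\big),\qquad p_i^l-h_i=\big((d_i^x)^+,(d_i^w)^+\big).$$

By (5), $p^{l-1}-h\in\Gamma$ and $p^l-h\in\Gamma(\varepsilon/m)$. The matrix $A$ maps both points to $q'=q-Ah\in\mathcal U_\varepsilon(q)$. Therefore $|a^Td|\le\omega_{\varepsilon/m}(q')$. □

Define

$$\Omega_r(q)=\max_{q'\in\mathcal U_r(q)}\omega_t(q'),\qquad\mathcal I_N=\theta(\bar\xi)\pm\big(\Omega_t(\bar\xi)+\rho\big).$$

As in [13], the interval $\mathcal I_N$ spends part of the error probability on a preliminary confidence region, here $\mathcal U_t(\bar\xi)$. It then guards against every problem in that region.

**Theorem 2** *Suppose that Assumption 1 holds. For all $n$, $N$, $q\in\mathbb R^n$ and $r\ge0$,*

$$\mathcal L_N(\mathcal U_r(q))\le2\Omega_r(q)+2\rho,\tag{6}$$

$$\Omega_r(q)\le C\lambda^{7/2}\Big(\mathcal L_N(\mathcal U_{r+2t}(q))+N^{-1/2}\Big).\tag{7}$$

*Moreover, $\mathcal I_N$ is honest on all of $\mathbb R^n$, and for every $q$,*

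$$E_q|\mathcal I_N|\le C\lambda^{7/2}\Big(\mathcal L_N(\mathcal U_{4t}(q))+N^{-1/2}\Big).\tag{8}$$

*Proof* By Proposition 1, the interval $\theta(\bar\xi)\pm(\Omega_r(q)+\rho)$ is honest on $\mathcal U_r(q)$. This gives (6).

Apply Lemma 3 with $\varepsilon=t$ and $m=\lceil t/b\rceil\le C\lambda^{7/2}$. Then

$$\Omega_r(q)\le m\max_{q'\in\mathcal U_{r+t}(q)}\omega_b(q').$$

For each such $q'$ we have $\mathcal U_t(q')\subset\mathcal U_{r+2t}(q)$. Theorem 1 therefore gives $\omega_b(q')\le C(\mathcal L_N(\mathcal U_{r+2t}(q))+1)$, proving (7).

The event $\|\bar\xi-q\|_\infty\le t$ fails with probability at most $2ne^{-18\lambda}\le\alpha/(2n)$. On this event,

$$\omega_t(q)\le\Omega_t(\bar\xi)\le\Omega_{2t}(q).$$

The first inequality and Proposition 1 show that $\mathcal I_N$ is honest. Off the event we still have $\Omega_t(\bar\xi)\le6\kappa^2\sqrt n\,t$. Hence $E_q|\mathcal I_N|\le2\Omega_{2t}(q)+C$. Inequality (7) with $r=2t$ gives (8). □

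The competing intervals in (8) may be designed for $\mathcal U_{4t}(q)$ and need no coverage outside it. The interval $\mathcal I_N$ uses no such information. The same comparison holds for point estimation.

**Corollary 1** *Suppose that Assumption 1 holds. For every $q$ and every estimator $\hat\theta$,*

$$E_q|\theta(\bar\xi)-\theta(q)|\le C\lambda^{7/2}\Big(\sup_{q'\in\mathcal U_{2t}(q)}E_{q'}|\hat\theta-\theta(q')|+N^{-1/2}\Big).$$

*Proof* Call the supremum $\mathcal R$, and assume it is finite. By Markov's inequality, $\hat\theta\pm\mathcal R/\alpha$ is honest on $\mathcal U_{2t}(q)$. Combine Proposition 1 with (7) for $r=0$. □

Some logarithmic factor is necessary in Corollary 1. Take $S=\mathbb R^n_+$, $L=\Sigma=I_n$, $N=1$ and $\theta=n^{-1/2}\sum_ix_i$. The SAA bias at $q=0$ is $\sqrt{n/(2\pi)}$. The estimator of the $\ell_1$ norm in [3] yields error $O(\sqrt{n/\log n})$ uniformly in $q$.

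### 3.4 A formula in terms of reduced costs

Fix $D\in\mathcal D_0$, and split $a$ into its basic and nonbasic parts $a_y$ and $a_s$. By (2), every $p$ with $Ap=q$ satisfies

$$a^Tp=a_y^TB^{-1}q+(a_s+G^Ta_y)^Ts.$$

Let $\gamma_D$ be the restriction of $a_s+G^Ta_y$ to $J$. In the language of linear programming, it is the vector of reduced costs of the basis. Define

$$\Lambda=\max_{D\in\mathcal D_0}\|\gamma_D\|_1 .$$

**Theorem 3** *Suppose that Assumption 1 holds. For every $\varepsilon>0$,*

$$c\,\varepsilon\Lambda/\lambda\le\sup_q\omega_\varepsilon(q)\le\varepsilon\Lambda.\tag{9}$$

*Consequently,*

$$c\lambda^{-4}\Lambda-C\ \le\ \sqrt N\,\mathcal L_N(\mathbb R^n)\ \le\ C\big(\lambda^{1/2}\Lambda+1\big).\tag{10}$$

*Proof* Let $d=p^\tau(q)-p(q)$ with $\tau\in[0,\varepsilon]^J$, and use (5) with $m=1$. Put $g_i=\min\{d_i^x,d_i^w\}$ when the second alternative holds, and $g_i=0$ for all other $i$. Then $0\le g_i\le\varepsilon$ and $d-(g,g)\in\mathcal M$. Since $Ad=0$, some $D\in\mathcal D$ satisfies

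$$d=(g,g)+(D\zeta,(D-I_n)\zeta),\qquad\zeta=M_D^{-1}(I_n-L)g.$$

Keep $g$ fixed and let $D$ vary in this formula. By Lemma 1(a), the extreme values of $a^Td$ occur on $\mathcal D_0$. For $D\in\mathcal D_0$ the nonbasic part of $d$ is $g$, so $|a^Td|=|\gamma_D^Tg_J|\le\varepsilon\Lambda$. This proves the upper bound in (9).

For the lower bound, assume $\Lambda>0$ and use a basis attaining $\Lambda$. Entries of $\gamma_D$ of size at most $\Lambda/(2n)$ contribute at most $\Lambda/2$ to its $\ell_1$ norm. Group the other entries by sign and into $\lceil\log_2(2n)\rceil$ dyadic ranges. This yields $T\subset J$ and $\gamma>0$ such that the entries indexed by $T$ have a common sign and size at least $\gamma$, and

$$\gamma|T|\ge c\Lambda/\lambda.$$

Put $\eta=1/(4\kappa^2)$. By Brouwer's theorem there is a vector $s$, vanishing off $T$, with

$$s_i=\eta\big(\varepsilon-(Gs)_i^+\big)^+\qquad(i\in T).$$

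Since $\eta\|G\|\le1/2$,

$$\|s-\eta\varepsilon\mathbf 1_T\|\le\eta\|Gs\|\le\tfrac12\|s\|\le\tfrac12\eta\varepsilon\sqrt{|T|}.$$

Hence $\sum_is_i\ge\eta\varepsilon|T|/2$.

In the coordinates of the basis, put $p^0=((Gs)^-,0)$ and $p^1=((Gs)^+,s)$. Then $p^0\in\Gamma$ and $Ap^0=Ap^1$. Whenever $s_i>0$,

$$(Gs)_i^++s_i\le(Gs)_i^++s_i/\eta=\varepsilon,$$

so $p^1\in\Gamma(\varepsilon)$. It follows that

$$\omega_\varepsilon(Ap^0)\ge|\gamma_D^Ts_J|\ge\gamma\eta\varepsilon|T|/2\ge c\,\varepsilon\Lambda/\lambda.$$

Finally, (10) follows from Theorem 1 and (9) with $\varepsilon=b$, and from Proposition 1 and (9) with $\varepsilon=t$. □

Intervals of Wald type, computed from a single matrix $M_D$, have length at most $CN^{-1/2}$. Theorem 3 shows that no interval of that length is honest on $\mathbb R^n$ once $\Lambda$ exceeds a sufficiently large multiple of $\lambda^4$.

### 3.5 Nonlinear problems with unknown data

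We now consider (1) with $S=\mathbb R^n_+$ and a general function $F$. Let $P$ be the law of $\xi$. Put $z_0=x_0-f_0(x_0)$, $L=df_0(x_0)$ and $\Sigma=\operatorname{Cov}F(x_0,\xi)$. The critical cone $K_0$ is a product whose $i$th factor is $\mathbb R$, $\mathbb R_+$ or $\{0\}$ according as $(z_0)_i$ is positive, zero or negative. We use the regularity conditions of [13].

**Assumption 2** On a neighborhood of the solution $x_0$, we have $E\|F(x,\xi)\|^2<\infty$, and $F(\cdot,\xi)$ is almost surely continuously differentiable. Both $F(\cdot,\xi)$ and its derivative are Lipschitz there with a square integrable constant. The normal map induced by $L$ and $K_0$ is a homeomorphism, and $\Sigma$ is nonsingular.

The affine model with data $(L,K_0,\Sigma)$ then satisfies Assumption 1. Let $\kappa$ be the smallest admissible constant. Let $\theta$ and $\Lambda$ refer to this model, and let $t_1,\rho_1$ be the values of $t,\rho$ at $N=1$.

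We use the following facts from [17,19], in which $\|\cdot\|_{C^1}$ is the norm on a small compact neighborhood of $x_0$. Every $f$ close to $f_0$ has a locally unique solution $x_f$, and $\|x_f-x_0\|=O(\|f-f_0\|_{C^1})$. Also, $\sqrt N\|f_N-f_0\|_{C^1}$ is bounded in probability under $P$. The target is $\vartheta(f)=a^T(x_f,f(x_f))$.

Put $\varphi=\Sigma^{-1}(f_0(x_0)-F(x_0,\xi))$. For $q\in\mathbb R^n$, let $P_{N,q}$ have density proportional to $1+\tanh(q^T\varphi/\sqrt N)$ with respect to $P$. Let $f_{N,q}$ be the expectation of $F$ under $P_{N,q}$.

**Theorem 4** *Suppose that $S=\mathbb R^n_+$ and Assumption 2 holds. Let the $N$ observations be independent with law $P_{N,q}$.*

*(a) For every $q$, the interval $\vartheta(f_N)\pm(t_1\Lambda+\rho_1)/\sqrt N$ covers $\vartheta(f_{N,q})$ with lower limiting probability at least $1-\alpha$. This remains true if $\kappa$ and $\Lambda$ are computed from $df_N(x_N)$, the sample covariance of $F(x_N,\xi)$, and an estimate of $K_0$. That estimate treats as zero the components of $z_N=x_N-f_N(x_N)$ of size at most $N^{-1/3}$.*

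*(b) There is a finite set $H\subset\mathbb R^n$ with the following property. If intervals $\mathcal J_N$ cover $\vartheta(f_{N,q})$ with lower limiting probability at least $1-\alpha$ for each $q\in H$, then*

$$\liminf_{N\to\infty}\ \max_{q\in H}\ \sqrt N\,E_{N,q}|\mathcal J_N|\ge c\lambda^{-4}\Lambda-C.$$

*Proof* For $f$ close to $f_0$, the vector $d=(x_f-x_0,\ f(x_f)-f_0(x_0))$ belongs to the set $\Gamma$ of the affine model. Taylor expansion gives $Ad=f_0(x_0)-f(x_0)+o(\|f-f_0\|_{C^1})$. Since $\theta$ is Lipschitz,

$$\vartheta(f)-\vartheta(f_0)=\theta\big(f_0(x_0)-f(x_0)\big)+o(\|f-f_0\|_{C^1}).\tag{11}$$

By dominated convergence, the density of $P_{N,q}$ is $1+q^T\varphi/\sqrt N+o(N^{-1/2})$ in $L^2(P)$. The Cauchy–Schwarz inequality gives

$$\|f_{N,q}-f_0\|_{C^1}=O(N^{-1/2}),\qquad\sqrt N\big(f_0(x_0)-f_{N,q}(x_0)\big)\to q.$$

As $\theta$ is positively homogeneous, (11) yields $\sqrt N(\vartheta(f_{N,q})-\vartheta(f_0))\to\theta(q)$.

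The family $P_{N,q}$ is locally asymptotically normal with score $\varphi$ [22, Sect. 25.3]. Thus any finite collection of the sample likelihood ratios converges in law under $P$ to the corresponding ratios of $\mathcal N(q,\Sigma)$ against $\mathcal N(0,\Sigma)$. In particular, the sample laws are contiguous to those under $P$.

By Le Cam's third lemma, $\sqrt N(f_0(x_0)-f_N(x_0))$ converges in law under $P_{N,q}$ to $Y\sim\mathcal N(q,\Sigma)$. Hence

$$\sqrt N\big(\vartheta(f_N)-\vartheta(f_{N,q})\big)\Rightarrow\theta(Y)-\theta(q).$$

Proposition 1, (9) and the portmanteau theorem give the first claim in (a).

Under $P$, the estimates of $L$ and $\Sigma$ are consistent [16,17]. The estimated cone equals $K_0$ with probability tending to one, because $z_N-z_0=O_P(N^{-1/2})$. For a fixed cone, $\kappa$ and $\Lambda$ are continuous in $(L,\Sigma)$. Contiguity and Slutsky's lemma give the second claim.

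For (b), work in the affine model with one observation. By (9), some problem has $\omega_b\ge c\lambda^{-4}\Lambda$. Take the priors of Proposition 2 for a point attaining this modulus. They have compact support, so we can approximate them by finitely supported priors for which the bounds in (i), (ii) and (iii) are $4\kappa^2$, $17$ and $3\delta/2$. Let $H$ be the union of the two supports.

The likelihood ratios converge in law, are nonnegative, and have mean one, as do their limits. They are therefore uniformly integrable. The total variation between the two mixtures of sample laws consequently converges to its value in the affine model.

Let $W_j$ be centered at the mean of $\theta$ under the $j$th prior, with half-width $1+\sqrt{17/\delta}$. Argue as in Theorem 1. Under the first mixture, $\sqrt N(\mathcal J_N-\vartheta(f_0))$ meets both $W_0$ and $W_1$ with lower limiting probability at least $1-2\alpha-7\delta/2>2\delta$. The distance between these intervals is at least $c\lambda^{-4}\Lambda-C$, which proves (b). □

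## 4 Two examples

The first example is a class in which one linear system determines $\Lambda$ up to the factor $\kappa$. Let $S=\mathbb R^n_+$ and $\theta=x_j$. Suppose that $L$ is a nonsingular M-matrix, so its off-diagonal entries are nonpositive and its principal submatrices have nonnegative inverses. Write $V=L^{-1}$, and let $V_j$ be its $j$th row. Then

$$\|V_j\|_1\le\Lambda\le\kappa\|V_j\|_1.\tag{12}$$

The basis $D=I_n$ has reduced costs $V_j$, which gives the first inequality.

For the second, let $T$ index the basic $x$ variables. If $j\notin T$, the only nonzero reduced cost is $1$. If $j\in T$, the reduced costs are $(L_{TT}^{-1})_{ji}$ for $i\in T$ and $(-L_{TT}^{-1}L_{Ti})_j$ for $i\notin T$. All of them are nonnegative. The identity $LV=I_n$ and the sign pattern give

$$L_{TT}^{-1}\le V_{TT},\qquad -L_{TT}^{-1}L_{Ti}V_{ii}\le V_{Ti}\quad(i\notin T),\qquad V_{ii}\ge1/L_{ii}\ge1/\kappa.$$

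Thus the $i$th reduced cost is always at most $\kappa V_{ji}$, which proves (12).

When $\Sigma=I_n$ and no constraint is active, the Wald interval has length proportional to $\|V_j\|/\sqrt N$. By (10) and (12), honesty over all $q$ requires the $\ell_1$ norm in place of the Euclidean norm, up to logarithms and an additive term of order $N^{-1/2}$.

For a concrete case, let $n\ge2$ and take

$$\Sigma=I_n,\qquad L=I_n-\tfrac12(e_1v^T+ve_1^T),\qquad v=(0,1,\dots,1)^T/\sqrt{n-1}.$$

The eigenvalues of $L$ lie in $[1/2,3/2]$, so $\kappa$ is bounded independently of $n$. Direct calculation gives

$$\|V_1\|_1=\tfrac43+\tfrac23\sqrt{n-1},\qquad\|V_j\|_1\le2\quad(j\ge2).$$

At $q=0$, the SAA solution satisfies $(x_N)_i\ge\bar\xi_i^+$ for $i\ge2$ and $(x_N)_1\ge\bar\xi_1+v^Tx_N/2$. Its first component therefore has bias of order $\sqrt{n/N}$, while its standard deviation is $O(N^{-1/2})$. By Theorem 3, every honest interval for that component has worst-case length of order at least $\sqrt{n/N}/\lambda^4$ for large $n$. Each other component of the same problem has an honest interval of length $O(\sqrt{\lambda/N})$.

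The second example shows that Corollary 1 fails for general cones. Let $S=\{(x_1,x')\mid\|x'\|\le x_1\}$, with $L=\Sigma=I_n$ and $N=1$. The first component of the solution is

$$\theta(q)=\tfrac12\big[(q_1+\|q'\|)^++(q_1-\|q'\|)^+\big].$$

At $q=0$, the SAA bias is at least $E\|\bar\xi'\|/2$, which is of order $\sqrt n$.

Now estimate $r=\|q'\|$ by $\hat r=((\|\bar\xi'\|^2-n+1)^+)^{1/2}$. The variable $\Delta=\|\bar\xi'\|^2-n+1-r^2$ has second moment $2(n-1)+4r^2$, and

$$|\hat r-r|\le\min\{|\Delta|^{1/2},\ |\Delta|/r\}.$$

Hence $E|\hat r-r|=O(n^{1/4})$ uniformly in $q$. Substituting $\bar\xi_1$ and $\hat r$ into the formula for $\theta$ gives an estimator with the same error bound. For this cone, bias correction gains a power of the dimension.

The cone can be approximated by polyhedral cones whose projectors converge to $\Pi_S$ uniformly on bounded sets. The same gap then occurs on any given bounded neighborhood of $q=0$ for a sufficiently close approximation. Thus polyhedrality alone does not imply Corollary 1.
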